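\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\title{Safe Online Convex Optimization with Unknown Constraints\\ and Arbitrary Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
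\maketitle

\begin{abstract}
We study online convex optimization in which every action must satisfy unknown safety constraints that are measured, with error, only at the chosen actions. Existing safety guarantees rely on a trusted model of the measurement noise. We show that no such model is needed. Our algorithms never violate the constraints (with high probability) even if the errors are biased, unbounded, and chosen by an adversary that knows the entire past. We only require that the error of a time step does not depend on the algorithm's coin flips in that step. For linear constraints in dimension $d$, the regret is $\tilde O(\sqrt T+d+(dW)^{2/3})$, where $W$ is the total size of the errors and is unknown to the algorithm. This is minimax optimal up to logarithmic factors for $T\ge d^2$. We obtain the same exponents of $T$ and $W$ for arbitrary convex Lipschitz constraints, with polynomial dependence on $d$. For bounded errors the regret is $\tilde O(T^{2/3})$, and we prove that an algorithm with our safety guarantee cannot do better even when the noise happens to be Gaussian.
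\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a decision maker chooses actions $x_1,\dots,x_T$ from a convex set and pays convex costs $f_t(x_t)$ that it does not know in advance. Projected gradient descent has $O(\sqrt T)$ regret against the best fixed action \citep{zinkevich}. Much of the appeal of this guarantee is that it involves no statistical assumption.

Physical systems add safety constraints, such as voltage limits in a power network, whose parameters have to be learned from measurements. Chaudhary and Kalathil \citep{ck} formulated this as \emph{safe OCO}: starting from one safe baseline action, minimize regret without ever leaving an unknown safe set. They obtained $\tilde O(T^{2/3})$ regret for linear constraints, as a first step towards nonlinear ones. The rate for linear constraints was later improved to $\tilde O(\sqrt T)$ \citep{hca,sy}.

These results bring a statistical assumption back, and safety itself depends on it. The measurement noise must have mean zero and be sub-Gaussian with a known parameter. Real sensors have offsets, drift, produce outliers, and can be tampered with. As we will see, every algorithm with $\tilde O(\sqrt T)$ regret under Gaussian noise loses its safety guarantee under a constant sensor offset of size $\tilde O(T^{-1/2})$. The usual remedy is to back away from the constraints by a worst-case error bound. This needs a valid bound, and its regret is linear in $T$.

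In this paper, we ask whether safe learning is possible with no assumption on the law or the size of the measurement errors, and at what price. The baseline action turns out to be enough. Its constraint values are known, so it can serve as the control in a randomized experiment. The conclusions of such an experiment are valid because of the algorithm's own coin flips. Large errors can make the experiment inconclusive, but they cannot make it misleading.

\subsection{Related Work}

\paragraph{Safe OCO:} Hutchinson, Chen and Alizadeh \citep{hca} proved $\tilde O(d\sqrt T)$ regret for unknown linear constraints, and Sridharan and Yoo \citep{sy} obtained a $\sqrt T$ rate through online regression oracles. Like the work on safe linear bandits \citep{amani}, both need a correct noise model. For nonlinear constraints, \citep{ha} treats the smooth and strongly convex case with exact multi-point feedback, and \citep{usmanova} treats a fixed objective with stochastic noise. Aggarwal \citep{aggarwal} showed that if the constraints themselves vary adversarially and the noise law is not fixed, regret and violation cannot both be sublinear. Our constraints are fixed.

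\paragraph{Safety under Weaker Noise Models:} In safe Bayesian optimization, Fiedler et al.\ \citep{fiedler} base safety on a Lipschitz constant and a known bound on the noise. Tokmak et al.\ \citep{tokmak} obtain a probabilistic noise bound by scenario programming. We use no noise bound of any kind.

\paragraph{Randomization against Arbitrary Noise:} Obtaining confidence intervals by inverting a randomization test is classical \citep{fisher,hl}, and so is clipping residuals \citep{huber}. Randomized inputs have been used for estimation under arbitrary noise in system identification \citep{granichin,cw}. In learning, the closest model is the semiparametric bandit \citep{greenewald,kws}, in which an adversary adds a bounded, action-independent term to the reward. There $\sqrt T$ regret is possible, because only differences between good actions matter. Safety depends on the absolute level of a constraint, and this changes the rate. In corrupted bandits \citep{lykouris} the corruption may depend on the action, and regret grows linearly with its total size.

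\paragraph{Geometric Tools:} We use volumetric spanners \citep{hk} obtained by determinant maximization \citep{bmv}, the gauge reduction of Mhammedi \citep{mhammedi}, and the idea of Lee, Sidford and Vempala \citep{lsv} of differentiating a convex function numerically at a random point. The idea of paying for restarts with negative regret comes from bandit convex optimization \citep{hazanli,ble}.

\subsection{Main Contributions}

We give algorithms that are safe at all time steps, with high probability, for every sequence of measurement errors. To our knowledge, they are the first no-regret algorithms for safe OCO with this property. Let $W_k$ be the total size of the errors, in units of the safety gap, after the $k$ largest are discarded. For linear constraints we prove the regret bound
\[
\tilde O\big(\sqrt T+d+k+(dW_k)^{2/3}\big)\qquad\text{simultaneously for all }k,
\]
and a matching lower bound for $T\ge d^2$. In particular, the $T^{2/3}$ rate of \citep{ck} holds for adversarial bounded errors and for Cauchy noise. We also show that $T^{2/3}$ is the price of not trusting the noise model: it has to be paid even when the model is correct.

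We then remove the linearity assumption. An arbitrary convex safe set cannot be estimated from polynomially many measurements. Nevertheless, we obtain the same exponents with polynomial dependence on $d$. The algorithm certifies only $\tilde O(d^2)$ rays at a time. It replaces them only after it has gained enough on a continuous exponential weights benchmark to pay for their certification.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\be_i$ for the coordinate vectors, $\Pi_K$ for projection onto $K$, and $[1,M]=\{1,\dots,M\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors.

\section{Safe Online Convex Optimization with Arbitrary Errors: Problem Formulation}

The algorithm knows a set $\X\subset\R^d$ and a vector $b\in\R^m$. It does not know the function $g=(g_1,\dots,g_m)$ that defines the safe set $\X^s=\{x\in\X: g(x)\le b\}$. The linear case is $g(x)=Ax$. Each time step $t\in[1,T]$ proceeds as follows.
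\begin{enumerate}
\item The environment fixes a hidden error $w_t\in\R^m$. It may use $g$ and everything that happened earlier, including the algorithm's earlier coin flips.
\item The algorithm flips fresh coins and selects $x_t\in\X$.
\item The environment selects a cost function $f_t$, possibly after seeing $x_t$. The algorithm observes a subgradient $\ell_t$ of $f_t$ at $x_t$ and the measurement $y_t=g(x_t)+w_t$.
\end{enumerate}
We call an algorithm \emph{$\delta$-safe} on an instance if $\P(x_t\in\X^s\text{ for all }t\in[1,T])\ge1-\delta$. Its regret is
\[
R(T)=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(x^\star),\qquad x^\star\in\arg\min_{x\in\X^s}\sum_{t=1}^Tf_t(x).
\]

\subsection{Model Assumptions}

\begin{assumption}[Cost Functions]\label{as:cost}
Each $f_t$ is convex and continuous on $\X$, and $\|\ell_t\|\le G$.
\end{assumption}

\begin{assumption}[Safe Baseline Action]\label{as:base}
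The algorithm knows an action $x^s\in\X$ and the vector $b^s=g(x^s)$. The safety gap $\Delta^s=\min_i(b_i-b_i^s)$ is positive.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
The set $\X$ is convex and compact with nonempty interior, and $\|x-x^s\|\le L$ on $\X$. Each $g_i:\R^d\to\R$ is convex and $L_A$-Lipschitz.
\end{assumption}

The constants $G,L,L_A$ are known. There is no assumption on the errors. To state regret bounds, we put $\omega_t=\|w_t\|_\infty/\Delta^s$ and
\[
W_k=\min_{S\subset[1,T],\,|S|\le k}\ \sum_{t\notin S}\omega_t,\qquad k=0,1,\dots,T .
\]
These are realized quantities, and the algorithm knows nothing about them.

\begin{remark}
The order of steps 1 and 2 cannot be reversed. If $w_t$ could depend on $x_t$, then on $\X=[0,1]$ the constraint $(2+\sigma)x\le1$ with $w_t=-\sigma x_t$ would look exactly like $2x\le1$ with no errors. Safety would then force linear regret. The same example rules out deterministic algorithms.
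\end{remark}

\paragraph{Normalization:} We translate and rescale so that $x^s=0$ and $G=L=1$. We replace $g_i$ by $h_i=(g_i-b^s_i)/(b_i-b_i^s)$ and transform the measurements in the same way. Let
\[
h=\max_ih_i,\qquad \kappa=\max\{2,\lceil LL_A/\Delta^s\rceil\},\qquad \iota=\log(32\,m\,d\,\kappa\,T^2/\delta),\qquad n_0=\lceil2500\,\iota\rceil .
\]
Then $h_i(0)=0$, each $h_i$ is $\kappa$-Lipschitz, $\X^s=\{x\in\X:h(x)\le1\}$, and $|y_{t,i}-h_i(x_t)|\le\omega_t$. In the linear case we write $h_i(x)=a_i^\top x$.

\section{Randomized Safe Online Projected Gradient Descent (RSO-PGD) Algorithm}

Algorithm \ref{alg:lin} handles linear constraints. It has the same three ingredients as SO-PGD \citep{ck}: safe exploration, a conservative safe set, and projected gradient descent. Here they are interleaved, and exploration takes place at random times. Section \ref{sec:convex} treats convex constraints.

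\begin{algorithm}[ht]
\caption{RSO-PGD Algorithm for Linear Constraints}\label{alg:lin}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $K=\X/\kappa$, $\lambda=1/\kappa$, $n=n_0$, $\bar x=0$, $\alpha=1/\sqrt T$
\WHILE{time steps remain}
\STATE Choose $q_1,\dots,q_{2d}\in K$ maximizing $\det M$, where $M=\sum_jq_jq_j^\top$
\STATE Test $q_1,\dots,q_{2d}$ with $\varepsilon=\frac{1-\lambda}{8\sqrt{2d}}$ and $\tau=\big\lceil\frac{(2d+1)n}{1-\lambda}\big\rceil$. In free steps, apply \eqref{eq:pgd}
\IF{the test fails}
\STATE $n\leftarrow2n$
\ELSE
\STATE Update $K$ and $\lambda$ according to \eqref{eq:K}
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Safe Exploration}

A \emph{test} takes points $q_1,\dots,q_N\in\X$, an accuracy $\varepsilon>0$, a sample size $n\ge n_0$, and a length $\tau\ge(N+1)n$. Let $q_0=0$ be the baseline. In each of the next $\tau$ time steps it draws an independent index $I_t$, equal to each $j\in\{0,\dots,N\}$ with probability $n/\tau$ and to ``free'' otherwise. If $I_t=j$, the step is a \emph{probe} and $x_t=q_j$. In a \emph{free step} the calling algorithm chooses the action. The caller may interrupt a test, which then has no outcome.

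Let $\chi(s)=\max\{-1,\min\{1,s\}\}$ and $\sigma=\varepsilon\sqrt{n/\iota}/25$. After its last step the test computes, for $i\in[1,m]$ and $j\in[1,N]$,
\[
S_{ij}(\theta)=\sum_{t:I_t=j}\chi\Big(\frac{y_{t,i}-\theta}{\sigma}\Big)-\sum_{t:I_t=0}\chi\Big(\frac{y_{t,i}}{\sigma}\Big),\qquad
J_{ij}=\{\theta\in\R:|S_{ij}(\theta)|\le3\sqrt{n\iota}\}.
\]
Since $S_{ij}$ is nonincreasing, $J_{ij}$ is an interval. If every $J_{ij}$ is nonempty and has length at most $2\varepsilon$, the test \emph{passes} and returns the midpoints $\hat\theta_{ij}$. Otherwise it \emph{fails}.

At $\theta=h_i(q_j)$, both sums consist of clipped errors, and a fair coin decides which sum receives each error. So clipping introduces no bias, however poorly $\sigma$ matches the errors.

\begin{lemma}\label{lem:test}
For any algorithm that runs tests one after another, there is an event $\ev$ of probability at least $1-\delta/2$ on which every test has the following properties.
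\begin{enumerate}
\item[(i)] It makes at most $3(N+1)n$ probes.
\item[(ii)] If it passes, then $|\hat\theta_{ij}-h_i(q_j)|\le\varepsilon$ for all $i,j$.
\item[(iii)] If it fails, then $\omega_t>\sigma/2$ in more than $\tau/2$ of its time steps.
\end{enumerate}
\end{lemma}

Both of our algorithms start with $n=n_0$ and double $n$ after each failure. By (iii), a failure uses up part of the total error.

\begin{lemma}\label{lem:double}
Suppose that all tests use the same $N$ and satisfy $\varepsilon\tau\ge\Lambda n$ for a fixed $\Lambda>0$. On $\ev$, the largest sample size $\bar n$ satisfies, for every $k$,
\[
\bar n\le\max\Big\{n_0,\ \frac{8k}{N+1},\ 2\Big(\frac{200\sqrt\iota\,W_k}{\Lambda}\Big)^{2/3}\Big\}.
\]
\end{lemma}

\subsection{Estimation of Conservative Safe Set}

Algorithm \ref{alg:lin} maintains a conservative safe set $K$ and a number $\lambda<1$ that records how much of $\X^s$ it covers. After a passed test it sets $\hat a_i=M^{-1}\sum_j\hat\theta_{ij}q_j$ and updates, in this order,
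\begin{equation}\label{eq:K}
K\leftarrow\conv\Big(K\cup\Big\{x\in\X\cap2K:\ \max_i\hat a_i^\top x\le1-\frac{1-\lambda}4\Big\}\Big),\qquad
\lambda\leftarrow\min\Big\{2\lambda,\frac{1+\lambda}2\Big\}.
\end{equation}

\begin{lemma}\label{lem:K}
On $\ev$, Algorithm \ref{alg:lin} satisfies $\lambda\X^s\subseteq K\subseteq\X^s$ at all times.
\end{lemma}

\subsection{Online Projected Gradient Descent}

In a free step, the algorithm plays and updates an iterate $\bar x$:
\begin{equation}\label{eq:pgd}
x_t=\bar x,\qquad \bar x\leftarrow\Pi_K(\bar x-\alpha\ell_t).
\end{equation}
Probes leave $\bar x$ unchanged. Since $K$ only grows, every action lies in the current $K$.

\subsection{Convex Constraints}\label{sec:convex}

For convex constraints we work with the unknown penalty
\[
\psi(u)=\min\{s\ge1:h(u/s)\le1\}-1,\qquad u\in\R^d .
\]
The function $1+\psi$ is the maximum of $1$ and the gauge of $\{h\le1\}$. That set is convex and contains the ball of radius $1/\kappa$ about $0$. So $\psi$ is convex, $\kappa$-Lipschitz, and zero on $\X^s$. For $u\in\X$ and $r\in[0,1]$, the action $ru$ is safe exactly when $r\le r^\star(u):=1/(1+\psi(u))$.

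Algorithm \ref{alg:cvx} is divided into \emph{runs}, during which $n$ is fixed. Runs are divided into \emph{epochs}. In an epoch, the algorithm chooses $N$ \emph{anchors} $u\in\X$ and raises a certified scale $r(u)$ towards $r^\star(u)$ for each of them. The anchors are placed using a convex function $V$, which is a scaled lower bound on the penalized cumulative cost.

The parameters of a run are as follows, where $C_0$ is an absolute constant fixed in Section \ref{sec:cvxanalysis}:
\begin{gather*}
P=\lceil24d\iota\rceil,\qquad N=2P(2d+1),\qquad \beta=\frac1{32\sqrt d},\qquad \nu=\frac1{C_0^2d^{5/2}\iota},\qquad B=4\kappa^2(N+1)n,\\
\xi=\frac{2\sqrt d\,B}{\nu}+\frac{\sqrt T}{d^2},\qquad \Gamma_0=C_0d\xi,\qquad \eta=\frac1{C_0d\,\Gamma_0},\qquad \alpha=\frac1{d\xi}.
\end{gather*}
For a function $F$, we define vectors of first and second differences by
\[
D_1F(z)_i=\frac{F(z+\nu\be_i)-F(z-\nu\be_i)}{2\nu},\qquad D_2F(z)_i=\frac{F(z+\nu\be_i)+F(z-\nu\be_i)-2F(z)}{\nu}.
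\]
The \emph{spread} of a finite family of vectors is
\[
\Gamma\big((v_j)_{j\in\A}\big)=\max_{j,j'\in\A}\|v_j-v_{j'}\|+\max_{j\in\A}\|v_j\|/\sqrt d .
\]

\begin{algorithm}[ht]
\caption{RSO-PGD Algorithm for Convex Constraints (one epoch)}\label{alg:cvx}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ and a convex function $V$ on $\X$. The first run has $n=n_0$. Every run starts with $V\equiv0$.
\STATE \textbf{Anchors:} Let $\mu,\Sigma$ be the mean and covariance of the density $\pi\propto e^{-V}$ on $\X$. Regard functions of $u$ as functions of $z$ through $u=\mu+\Sigma^{1/2}z$. Draw $z_1,\dots,z_{2P}$ independently and uniformly from $[-\beta,\beta]^d$. The anchors are the points $u$ with coordinates $z_j$ or $z_j\pm\nu\be_i$. Set $r(u)=1/\kappa$ for each anchor, $\A=[1,2P]$, and $\bar x=0$.
\STATE \textbf{Safe exploration:} For stages $s=0,1,2,\dots$, run $2\kappa$ successive tests of the current points $r(u)u$, with $\varepsilon=2^{-s}/8$ and $\tau=2^s(N+1)n$. If a test fails, double $n$ and start a new run. If it passes, let $\hat h(u)$ be the largest of the $m$ estimates at $r(u)u$, and set
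\[r(u)\leftarrow\min\{1,\ r(u)+(1-\hat h(u)-\varepsilon)^+/\kappa\}.\]
\STATE \textbf{Online gradient descent:} In free steps, apply \eqref{eq:pgd} with $K=\conv(\{0\}\cup\{r(u)u: u\text{ an anchor}\})$.
\STATE \textbf{Stopping rule:} Number the time steps from the start of the epoch. After step $t$, using the scales in force during that step, compute at the anchors
\[\hat H_t(u)=(\ell_1+\dots+\ell_t)^\top u+t\,(1/r(u)-1).\]
Remove from $\A$ each $j$ with $\|D_2\hat H_t(z_j)\|>3\xi$, and put $\hat v_j=D_1\hat H_t(z_j)$. If $\Gamma((\hat v_j)_{j\in\A})\ge\Gamma_0$ and the run has not ended, interrupt any current test and start a new epoch with $V$ replaced by
\begin{equation}\label{eq:V}
V_+(z)=V(z)-6\eta\xi\,\big(V(z)-\min V\big)+\eta\max_{j\in\A}\big\{\hat H_t(z_j)+\hat v_j^\top(z-z_j)\big\}-27\eta d\xi .
\end{equation}
\end{algorithmic}
\end{algorithm}

The anchors belong to $\X$ by Lemma \ref{lem:lc}(i) in the appendix. The function $V_+$ is convex because $6\eta\xi<1$. If $\A$ ever becomes empty, the algorithm plays the baseline from then on. This does not happen on the event used in our analysis.

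\subsection{Main Results}

We state the results in the original units.

\begin{theorem}[Linear constraints]\label{thm:lin}
Let Assumptions \ref{as:cost}--\ref{as:bound} hold with $g(x)=Ax$, and let $\delta\in(0,1)$. For arbitrary measurement errors, with probability at least $1-\delta$, Algorithm \ref{alg:lin} satisfies $x_t\in\X^s$ for all $t\in[1,T]$ and
\[
R(T)\le3GL\sqrt T+C\,GL\log(\kappa T)\,\min_k\big\{d\iota+k+\iota^{1/3}(dW_k)^{2/3}\big\}.
\]
\end{theorem}

\begin{theorem}[Convex constraints]\label{thm:cvx}
Let Assumptions \ref{as:cost}--\ref{as:bound} hold, and let $\delta\in(0,1)$. For arbitrary measurement errors, with probability at least $1-\delta$, Algorithm \ref{alg:cvx} satisfies $x_t\in\X^s$ for all $t\in[1,T]$ and
\[
R(T)\le C\,GL\,\iota^4\Big(d\sqrt T+\kappa^2d^6\min_k\big\{d^2+k+(dW_k)^{2/3}\big\}\Big).
\]
\end{theorem}

The lower bounds use a single linear constraint and linear costs fixed in advance. They have $G=\Delta^s=1$, $L\le\sqrt2$ and $L_A\le4$.

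\begin{theorem}[Lower bounds]\label{thm:lb}
Let $0<\delta\le1/10$.
\begin{enumerate}
\item[(a)] Let $d\ge2$, $0\le k\le T$ and $W\ge0$. Suppose that an algorithm, which may know $k$ and $W$, is $\delta$-safe on all such instances with $W_k\le W$. Then on one of them, with probability at least $c$,
\[R(T)\ge c\min\{T,\ \sqrt T+k+(dW)^{2/3}\}.\]
\item[(b)] Let $\X=[0,1]$, $x^s=0$, $f_t(x)=-x$, $\sigma>0$ and $\varepsilon\in(0,1]$. Suppose that an algorithm is $\delta$-safe both for the constraint $2x\le1$ with i.i.d.\ $\mathcal N(0,\sigma^2)$ errors and for the constraint $2(1+\varepsilon)x\le1$ with i.i.d.\ $\mathcal N(-\varepsilon,\sigma^2)$ errors. Then on the first instance, with probability at least $1/2-\delta$,
\[R(T)\ge\tfrac14\min\big\{\varepsilon T,\ \sigma^2\varepsilon^{-2}\log\tfrac1{4\delta}\big\}.\]
For the best choice of $\varepsilon$, the right side is $\frac14\min\{T,(\sigma T)^{2/3}\log^{1/3}\frac1{4\delta}\}$.
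\end{enumerate}
\end{theorem}

\begin{remark}
If $\|w_t\|_\infty\le\sigma$ on average over time, the error term in Theorem \ref{thm:lin} is $\tilde O(GL(d\sigma T/\Delta^s)^{2/3})$. Up to logarithms this covers the setting of \citep{ck}, without knowledge of the noise level and without their polytope constant $C(A,b)$. For Cauchy noise, $k=\lceil T^{2/3}\rceil$ gives $W_k=O(T\log T)$ with high probability, so the rate is again $\tilde O(T^{2/3})$. If $W_k=O(T^{3/4})$ for some $k=O(\sqrt T)$, the rate is $\tilde O(\sqrt T)$.
\end{remark}

\begin{remark}
Theorem \ref{thm:lb}(b) with $\varepsilon=\tilde O(T^{-1/2})$ gives the fragility of $\sqrt T$ algorithms mentioned in the introduction. The $T^{2/3}$ bound persists if the noise is promised to be i.i.d., centered and sub-Gaussian, with only its parameter unknown. Indeed, add to each error of the second instance an independent spike of size $\varepsilon T/\delta$ with probability $\delta/T$. This centers the errors and changes probabilities by at most $\delta$. So for $\delta\le1/20$, part (b) applies with $2\delta$ in place of $\delta$.
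\end{remark}

\section{Regret Analysis}

We begin with Algorithm \ref{alg:lin} and work on the event $\ev$. Let $\lambda_t$ be the value of $\lambda$ at time $t$. By convexity,
\begin{equation}\label{eq:dec}
R(T)\le\underbrace{\sum_{t\text{ probe}}\ell_t^\top(x_t-x^\star)}_{\text{Term I}}+\underbrace{\sum_{t\text{ free}}\ell_t^\top(x_t-\lambda_tx^\star)}_{\text{Term II}}+\underbrace{\sum_{t\text{ free}}(\lambda_t-1)\,\ell_t^\top x^\star}_{\text{Term III}} .
\end{equation}

\subsection{Regret of Term I}

Each probe contributes at most $2$. By Lemma \ref{lem:test}(i), a test with sample size $n$ contributes at most $6(2d+1)n$.

\subsection{Regret of Term II}

The next proposition is the usual gradient descent bound \citep{zinkevich} for a comparator that moves outward along a ray. Together with Lemma \ref{lem:K}, it bounds Term II by $3\sqrt T$.

\begin{proposition}\label{prop:pgd}
Apply \eqref{eq:pgd} from $\bar x=0$ on closed convex sets $0\in K_1\subseteq K_2\subseteq\dots\subseteq\X$. Let $u\in\X$ and $0\le r_1\le r_2\le\dots\le1$ satisfy $r_tu\in K_t$. Then for every $t'$,
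\[\sum_{t\le t',\ t\text{ free}}\ell_t^\top(x_t-r_tu)\le\frac5{2\alpha}+\frac{\alpha t'}2.\]
\end{proposition}

\subsection{Regret of Term III}

A test with sample size $n$ contributes at most $(1-\lambda)\tau\le(2d+1)n+1$. Theorem \ref{thm:lin} follows by counting the tests and applying Lemma \ref{lem:double}.

\subsection{Regret with Convex Constraints}\label{sec:cvxanalysis}

Fix an epoch of Algorithm \ref{alg:cvx} and number its time steps from $1$. Let
\[
H_t(u)=(\ell_1+\dots+\ell_t)^\top u+t\psi(u),\qquad \mathrm{Cost}_t=\ell_1^\top x_1+\dots+\ell_t^\top x_t .
\]
First, the algorithm is safe and does almost as well as the best anchor.

\begin{lemma}\label{lem:ray}
On $\ev$, all actions of Algorithm \ref{alg:cvx} are safe. Moreover, for every time step $t$ of an epoch and every anchor $u$,
\[
0\le\hat H_t(u)-H_t(u)\le B,\qquad \mathrm{Cost}_t\le H_t(u)+10d\xi+\frac t{2d\xi}.
\]
\end{lemma}

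Second, although $\psi$ need not be smooth, enough of the numerical gradients are accurate. Gradients are taken in the coordinates $z$. They exist at the points $z_j$ almost surely.

\begin{lemma}\label{lem:grad}
There is an event $\ev'\subseteq\ev$ of probability at least $1-\delta$ on which the following hold after every time step $t$ of every epoch, with $v_j=\nabla H_t(z_j)$ and $\Gamma=\Gamma((v_j)_{j\in\A})$.
\begin{enumerate}
\item[(i)] $\|\hat v_j-v_j\|\le3\xi$ for all $j\in\A$.
\item[(ii)] For every unit vector $v$ there is $j\in\A$ with $v^\top z_j\ge1/(256\sqrt d)$.
\item[(iii)] $\Gamma\le2\Gamma_0$. If the stopping rule ends the epoch at time $t$, then also $\Gamma\ge\Gamma_0/2$.
\end{enumerate}
\end{lemma}

Third, the best anchor beats exponential weights by an amount proportional to the spread. A law is \emph{isotropic} if it has mean zero and identity covariance.

\begin{lemma}\label{lem:gain}
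There is an absolute constant $C_1\ge1$ with the following property. Let $H:\R^d\to\R$ be convex. Let $(z_j)_{j\in\A}$ be finitely many points with $\|z_j\|\le1/32$ that satisfy the conclusion of Lemma \ref{lem:grad}(ii). Let $v_j\in\partial H(z_j)$ have spread $\Gamma$, and put $Q(z)=\max_{j\in\A}\{H(z_j)+v_j^\top(z-z_j)\}$. If $\zeta$ is isotropic and log-concave, $\theta\ge0$, and $C_1\theta\sqrt d\,\Gamma\le1$, then
\[
\log\E e^{-\theta Q(\zeta)}\le-\theta\min_{j\in\A}H(z_j)-\frac{\theta\,\Gamma}{256}+C_1\theta^2d\,\Gamma^2 .
\]
\end{lemma}

We fix $C_0=512(8C_1+88)$. With this choice, the gain in Lemma \ref{lem:gain} covers the exploration and the estimation errors of a completed epoch. Hence we never need to bound the number of epochs. Write $Z(V)=\int_\X e^{-V(u)}\,du$.

\begin{proposition}\label{prop:epoch}
Consider an epoch that lasts $t$ time steps, and define $V_+$ by \eqref{eq:V} even if the epoch is the last of its run. On $\ev'$,
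\[
\log Z(V_+)-\log Z(V)+\eta\,\mathrm{Cost}_t\le\frac{\eta t}{2d\xi}+\one\{\text{the epoch is the last of its run}\}.
\]
\end{proposition}

Theorem \ref{thm:cvx} follows by summing this inequality over epochs. All proofs are in the appendix.

\section{Conclusion}

We showed that safe online convex optimization needs no model of the measurement noise. Randomizing against the baseline action gives safety for every error sequence, and the errors affect only the regret. For linear constraints we determined this effect up to logarithmic factors. For convex constraints we obtained the optimal exponents of $T$, $k$ and $W_k$.

Two questions remain. We do not expect the powers of $d$ and $\kappa$ in Theorem \ref{thm:cvx} to be optimal. We have also not addressed running time: Algorithm \ref{alg:lin} maximizes a determinant, and Algorithm \ref{alg:cvx} uses the exact moments of a log-concave density.

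\appendix
\section{Appendix}

\subsection{Preliminaries}

We use two known facts.

\begin{theorem}[Lemmas 5.5 and 5.17 in \citep{lv}]\label{thm:lv}
Let $\zeta$ be isotropic and log-concave, and let $v$ be a unit vector. Then $v^\top\zeta$ has density at most $1$, and $\P(|v^\top\zeta|>s)\le e^{1-s}$ for all $s\ge0$.
\end{theorem}

\begin{theorem}[Section 2.7 in \citep{vershynin}]\label{thm:subexp}
If $\P(|Y|>sa)\le2e^{1-s}$ for all $s\ge0$, then $\log\E e^{\theta(Y-\E Y)}\le C\theta^2a^2$ whenever $C|\theta|a\le1$.
\end{theorem}

The following consequences of Theorem \ref{thm:lv} are standard. We include proofs in order to fix the constants.

\begin{lemma}\label{lem:lc}
Let $\zeta$ be isotropic with density $\pi\propto e^{-U}$ on a convex body $\mathcal Y\subset\R^d$, where $U$ is convex and continuous with minimum $0$. Then:
\begin{enumerate}
\item[(i)] $\E(v^\top\zeta)^+\ge\|v\|/8$ for all $v$, and $\mathcal Y$ contains the ball of radius $1/8$ about $0$;
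\item[(ii)] $1+\|z\|\le2U(z)+9d$ for all $z\in\mathcal Y$;
\item[(iii)] $\E e^{\theta U(\zeta)}\le e^{2\theta d}$ for $\theta\in[0,1/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For unit $v$, the density bound gives $\E|v^\top\zeta|\ge\int_0^{1/2}(1-2s)\,ds=1/4$. Since $\E\zeta=0$, we get $\E(v^\top\zeta)^+\ge1/8$. So the support function of $\mathcal Y$ is at least $1/8$ in every direction.

(ii) Let $v$ be a unit vector with $v^\top z=\|z\|$. Integrating the tail bound gives $\E e^{v^\top\zeta/2}\le2\sqrt e$. By convexity and $U\ge0$, we have $\pi((x+z)/2)\ge\pi(x)e^{-U(z)/2}$ for $x\in\mathcal Y$. A change of variables and Jensen's inequality give
\[
2\sqrt e\ge2^{-d}\int_{\mathcal Y}e^{v^\top(x+z)/4}\,\pi\Big(\frac{x+z}2\Big)dx\ge2^{-d}e^{\|z\|/4-U(z)/2}\,\E e^{v^\top\zeta/4}\ge2^{-d}e^{\|z\|/4-U(z)/2}.
\]
Taking logarithms, $\|z\|\le2U(z)+3d+5$.

(iii) Let $z_0$ minimize $U$. Then $U(\theta z_0+(1-\theta)z)\le(1-\theta)U(z)$. So $\int_{\mathcal Y}e^{-(1-\theta)U}\le(1-\theta)^{-d}\int_{\mathcal Y}e^{-U}$, and $(1-\theta)^{-d}\le e^{2\theta d}$.
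\end{proof}

\subsection{Proof of Lemma \ref{lem:test} and Lemma \ref{lem:double}}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Condition on the history at the start of a test, and let $p=n/\tau$. Let $\E_t$ be the expectation given everything determined before $I_t$ is drawn, which includes $w_t$. The supermartingales below are stopped if the test is interrupted.

The number of probes is dominated by a binomial variable $Y$ with $\E e^Y\le e^{2(N+1)n}$. Since $n\ge\iota$, property (i) fails with probability at most $e^{-\iota}$.

Properties (ii) and (iii) concern completed tests, so we may assume $N<\tau\le T$. Fix $i,j$ and let $\theta^\star=h_i(q_j)$. Let $\tilde w_t=w_{t,i}/(b_i-b_i^s)$ be the normalized error. Because $h_i(0)=0$,
\[
S_{ij}(\theta^\star)=\sum_tX_t,\qquad X_t=\big(\one\{I_t=j\}-\one\{I_t=0\}\big)\,\chi(\tilde w_t/\sigma).
\]
For $|s|\le1$ we have $\E_te^{sX_t}\le1+2p(\cosh s-1)\le e^{2ps^2}$. Taking $s=\pm\sqrt{\iota/n}$ and using Markov's inequality, we get
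\begin{equation}\label{eq:cover}
|S_{ij}(\theta^\star)|\le3\sqrt{n\iota}
\end{equation}
except with probability $2e^{-\iota}$. Then $\theta^\star\in J_{ij}$, which gives (ii).

Call a time step \emph{quiet} if $\omega_t\le\sigma/2$. Let $Y_0$ count the quiet steps, and let $Y_j$ count the quiet steps with $I_t=j$. In a quiet step, $\E_te^{-\one\{I_t=j\}}\le e^{-0.6p}$. So $\E e^{0.6pY_0-Y_j}\le1$, and $Y_j\ge0.6pY_0-\iota$ except with probability $e^{-\iota}$.

Suppose that these events hold and that $Y_0\ge\tau/2$. Then $Y_j\ge0.3n-\iota\ge n/4$. Since $n\ge n_0$, we have $\varepsilon\le\sigma/2$. Thus, when $\theta$ moves from $\theta^\star$ to $\theta^\star-\varepsilon$, each quiet term of $S_{ij}$ with $I_t=j$ increases by exactly $\varepsilon/\sigma=25\sqrt{\iota/n}$. No term decreases. By \eqref{eq:cover},
\[
S_{ij}(\theta^\star-\varepsilon)\ge-3\sqrt{n\iota}+\tfrac{25}4\sqrt{n\iota}>3\sqrt{n\iota}.
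\]
In the same way, $S_{ij}(\theta^\star+\varepsilon)<-3\sqrt{n\iota}$. So every $J_{ij}$ is nonempty with length at most $2\varepsilon$, and the test passes. This proves (iii).

The exceptional probability for one test is at most $3mTe^{-\iota}$. At most $T$ tests are started, and $3mT^2e^{-\iota}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:double}]
If $\bar n>n_0$, a test with $n=\bar n/2$ failed. If its length satisfies $\tau<4k$, then $n<4k/(N+1)$. Otherwise, by Lemma \ref{lem:test}(iii), at least $\tau/4$ steps with $\omega_t>\sigma/2$ remain after any $k$ steps are discarded. Hence
\[
W_k\ge\frac{\tau\sigma}8=\frac{\varepsilon\tau\sqrt n}{200\sqrt\iota}\ge\frac{\Lambda n^{3/2}}{200\sqrt\iota}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:K}}

\begin{proof}
The claim holds initially, since $0\in\X$ and $h(x/\kappa)\le1$ for $x\in\X$. Suppose that it holds before a passed test. The set $K$ is a convex body containing $0$, so the maximal determinant is attained and is positive.

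Let $l(x)=x^\top M^{-1}x$. Since $\sum_jl(q_j)=d$, some $j$ has $l(q_j)\le1/2$. Replacing this $q_j$ by $x\in K$ multiplies $\det M$ by
\[
(1-l(q_j))(1+l(x))+(x^\top M^{-1}q_j)^2\ge(1+l(x))/2 .
\]
By maximality, $l(x)\le1$ on $K$. Also $\sum_j(q_j^\top M^{-1}x)^2=l(x)$. So for $x\in2K$, Lemma \ref{lem:test}(ii) and the Cauchy--Schwarz inequality give
\[
|(\hat a_i-a_i)^\top x|=\Big|\sum_j(\hat\theta_{ij}-a_i^\top q_j)\,q_j^\top M^{-1}x\Big|\le2\varepsilon\sqrt{2d}=\frac{1-\lambda}4 .
\]
Hence every point added in \eqref{eq:K} is safe, and so is the convex hull.

Now let $x\in\X^s$ and $\lambda'=\min\{2\lambda,(1+\lambda)/2\}$. Then $\lambda'x\in\X\cap2K$, and $\hat a_i^\top(\lambda'x)\le\lambda'+(1-\lambda)/4\le1-(1-\lambda)/4$. So $\lambda'x$ belongs to the new $K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pgd}}

\begin{proof}
Let $\bar x_t$ be the iterate at the start of step $t$. In a free step, nonexpansiveness of the projection gives
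\[
2\alpha\,\ell_t^\top(x_t-r_tu)\le\|\bar x_t-r_tu\|^2-\|\bar x_{t+1}-r_tu\|^2+\alpha^2 .
\]
In a probe, the difference of squares is zero. All points lie in the unit ball, so replacing $r_t$ by $r_{t+1}$ changes $\|\bar x_{t+1}-r_tu\|^2$ by at most $4(r_{t+1}-r_t)$. The differences of squares therefore sum to at most $1+4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}

\begin{proof}
Work on $\ev$. All actions lie in $K$, so they are safe by Lemma \ref{lem:K}.

A passed test doubles $\lambda$ if $\lambda\le1/3$ and halves $1-\lambda$ otherwise. A completed test has $1-\lambda\ge1/T$. So at most $\log_2(\kappa T)+1$ tests pass. The sample sizes of the failed tests sum to at most $2\bar n$, and at most one test is incomplete. Hence Terms I and III in \eqref{eq:dec} add up to at most $Cd\bar n\log(\kappa T)$.

Every test has $N=2d$ and $\varepsilon\tau\ge\sqrt d\,n/6$. By Lemma \ref{lem:double}, $d\bar n\le C(d\iota+k+\iota^{1/3}(dW_k)^{2/3})$ for every $k$. Adding the bound $3\sqrt T$ for Term II and undoing the normalization completes the proof.
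\end{proof}

\subsection{Proof of Lemma \ref{lem:ray}}

\begin{proof}
Fix an anchor $u$ and write $r=r(u)$ and $r^\star=r^\star(u)$. Initially $r=1/\kappa\le r^\star$. After a passed test, $|\hat h(u)-h(ru)|\le\varepsilon$. If the scale increases to $r'$, then
\[
h(r'u)\le h(ru)+\kappa(r'-r)\le h(ru)+1-\hat h(u)-\varepsilon\le1 .
\]
So $r\le r^\star$ at all times. Every action is a convex combination of safe points and is therefore safe.

Let $\rho=1-r/r^\star$, which never increases. Convexity and $h(0)=0$ give $h(ru)\le r/r^\star=1-\rho$. So an update either reaches $r=1$, in which case $\rho=0$, or decreases $\rho$ by at least $(\rho-2\varepsilon)^+/\kappa$. In both cases $(\rho-2\varepsilon)^+$ is multiplied by at most $1-1/\kappa$. If $\rho\le2^{-s}$ at the start of stage $s$, then at its end $\rho\le2^{-s}(1/4+e^{-2})\le2^{-s-1}$. By induction, $\rho\le2^{-s}$ throughout stage $s$.

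A time step $t$ in stage $s$ satisfies $t\le4\kappa(N+1)n2^s$. Therefore
\begin{equation}\label{eq:psi}
0\le\Big(\frac1r-1\Big)-\psi(u)=\frac\rho r\le\kappa2^{-s}\le\frac Bt ,
\end{equation}
which proves the first claim.

For the second claim, \eqref{eq:psi} gives
\[
\ell_t^\top(ru)\le\ell_t^\top u+(1-r)\le\ell_t^\top u+\psi(u)+B/t .
\]
The terms $B/t$ sum to at most $B\iota$. In a probe, $\ell_t^\top x_t\le\ell_t^\top u+\psi(u)+2$. An epoch has at most $2\iota$ stages, and hence at most $12\kappa\iota(N+1)n\le3B\iota$ probes. Applying Proposition \ref{prop:pgd} to the free steps, we get
\[
\mathrm{Cost}_t\le H_t(u)+7B\iota+\tfrac52d\xi+\frac t{2d\xi}.
\]
Finally, $B\iota\le\xi$ because $1/\nu\ge\iota$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:grad}}

We first show that at most points, the second difference of a convex function is small compared with the distance of its slope from any fixed number.

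\begin{lemma}\label{lem:1d}
Let $\varphi:\R\to\R$ be convex and $\kappa$-Lipschitz, with right derivative $\varphi'$. Let $|a|\le\kappa$ and $\gamma\in(0,1]$. The set of $s\in\R$ with
\[
\frac{\varphi(s+\nu)+\varphi(s-\nu)-2\varphi(s)}\nu>\gamma\Big(|\varphi'(s)-a|+\frac1T\Big)
\]
has Lebesgue measure at most $8\nu\iota/\gamma$.
\end{lemma}

\begin{proof}
Let $p(s)=\varphi'(s)-a$ and $\Phi(x)=\int_0^x(|y|+1/T)^{-1}dy$. The left side of the display is at most $p(s+\nu)-p(s-\nu)$. So for $s$ in the set, $[p(s-\nu),p(s+\nu)]$ has a subinterval of length $\gamma(|p(s)|+1/T)$ that contains $p(s)$. On this subinterval, $\Phi'\ge\frac12(|p(s)|+1/T)^{-1}$. Hence
\[
\Phi(p(s+\nu))-\Phi(p(s-\nu))\ge\gamma/2 .
\]
The function $\Phi\circ p$ is nondecreasing, and its absolute value is at most $\log(1+2\kappa T)\le\iota$. So this difference is nonnegative for all $s$, and its integral over $\R$ is at most $4\nu\iota$. Markov's inequality gives the result.
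\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
Since $\X$ lies in the unit ball, $\|\Sigma^{1/2}\|\le1$. So $\psi$ is $\kappa$-Lipschitz in the coordinates $z$, and each $v_j$ changes by at most $1+\kappa$ in one time step.

\emph{The event $\ev'$.} Condition on the history before an epoch. Split $z_1,\dots,z_{2P}$ into $P$ consecutive pairs, and let $\gamma=1/(2C_0d)$. Call a pair $(z,z')$ \emph{good} if
\[
\max\{\|D_2\psi(z)\|,\|D_2\psi(z')\|\}\le\gamma\big(\|\nabla\psi(z)-\nabla\psi(z')\|+\sqrt d/T\big).
\]
Condition on $z'$ and on all coordinates of $z$ except the $i$th, and apply Lemma \ref{lem:1d} with $a=\partial_i\psi(z')$. Do the same with $z$ and $z'$ exchanged. By a union bound over $2d$ cases, a pair fails to be good with probability at most
\[
2d\cdot\frac{8\nu\iota}{\gamma}\cdot\frac1{2\beta}=\frac{512}{C_0}\le0.02 .
\]

For a unit vector $v$, the variable $v^\top z$ is symmetric. Its second moment is $\beta^2/3$ and its fourth moment is at most $3(\beta^2/3)^2$. The Paley--Zygmund inequality gives $\P(v^\top z\ge\beta/4)\ge\frac16(13/16)^2\ge0.11$. So with probability at least $1/12$, a pair is good and has $v^\top z\ge\beta/4$.

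Take a $1/(8\sqrt d)$-net of the unit sphere with at most $(17\sqrt d)^d\le e^{d\iota}$ points. Except with probability $e^{d\iota-P/12}\le e^{-\iota}$, each net point has such a pair. Since $\|z\|\le\beta\sqrt d$, every unit vector $v$ then has a good pair with $v^\top z\ge\beta/8=1/(256\sqrt d)$. Let $\ev'$ be the intersection of $\ev$ with these events over all epochs. There are at most $T$ epochs, so $\P(\ev')\ge1-\delta$.

\emph{Proof of (i).} By Lemma \ref{lem:ray},
\[
\|D_2\hat H_t(z_j)-D_2H_t(z_j)\|\le\xi,\qquad\|D_1\hat H_t(z_j)-D_1H_t(z_j)\|\le\xi/4 .
\]
A partial derivative of a convex function lies between the backward and forward difference quotients. Hence $\|D_1H_t(z_j)-v_j\|\le\frac12\|D_2H_t(z_j)\|$. For $j\in\A$ this is at most $2\xi$, and (i) follows. As a consequence, the spreads of $(\hat v_j)_{j\in\A}$ and $(v_j)_{j\in\A}$ differ by at most $9\xi$.

\emph{Proof of (ii) and (iii).} We show by induction on $t$ that $\Gamma\le2\Gamma_0$ and that all good pairs remain in $\A$. Let $\A^-$ be the set $\A$ after step $t-1$. The epoch did not stop then, so the true spread over $\A^-$ at time $t-1$ was at most $\Gamma_0+9\xi$. (For $t=1$ it was $0$.) At time $t$, the true spread over $\A^-$ is therefore at most $\Gamma_0+9\xi+3(1+\kappa)\le2\Gamma_0$. The same bound holds over $\A\subseteq\A^-$.

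Let $(z,z')$ be a good pair, so that both of its indices are in $\A^-$. The function $H_t-t\psi$ is affine and $t\le T$. Hence
\[
\|D_2H_t(z)\|\le\gamma\big(\|\nabla H_t(z)-\nabla H_t(z')\|+\sqrt d\big)\le3\gamma\Gamma_0=\tfrac32\xi .
\]
So $\|D_2\hat H_t(z)\|\le3\xi$, and $z$ is not removed. The same holds for $z'$. This completes the induction and proves (ii). If the stopping rule ends the epoch, then $\Gamma\ge\Gamma_0-9\xi\ge\Gamma_0/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gain} and Proposition \ref{prop:epoch}}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
Let $\varphi_j(z)=H(z_j)+v_j^\top(z-z_j)$ and $H_{\min}=\min_jH(z_j)$. Choose $i$ to maximize $\varphi_i(0)$, and then choose $j$ to maximize $D=\|v_j-v_i\|$. Note that $\Gamma\le3D+\|v_i\|/\sqrt d$.

By hypothesis, there is an index $l$ with $-v_i^\top z_l\ge\|v_i\|/(256\sqrt d)$. Then
\[
\varphi_i(0)\ge\varphi_l(0)=H(z_l)-v_l^\top z_l\ge H_{\min}+\frac{\|v_i\|}{256\sqrt d}-\frac D{32}.
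\]
Convexity gives $\varphi_j(z_j)\ge\varphi_i(z_j)$, so $\varphi_j(0)-\varphi_i(0)\ge-D/32$. Let $Q'=\max\{\varphi_i,\varphi_j\}\le Q$. By Lemma \ref{lem:lc}(i), whose first claim uses only Theorem \ref{thm:lv},
\[
\E Q'(\zeta)=\varphi_i(0)+\E\big(\varphi_j(\zeta)-\varphi_i(\zeta)\big)^+\ge\varphi_i(0)+\frac D8-\frac D{32}\ge H_{\min}+\frac\Gamma{256}.
\]
Finally, $|Q'(\zeta)-Q'(0)|\le\max\{|v_i^\top\zeta|,|v_j^\top\zeta|\}$, and $\|v_i\|,\|v_j\|\le\sqrt d\,\Gamma$. By Theorem \ref{thm:lv}, we may apply Theorem \ref{thm:subexp} to $Y=Q'(\zeta)-Q'(0)$ with $a=\sqrt d\,\Gamma$. It gives $\log\E e^{-\theta Q'(\zeta)}\le-\theta\,\E Q'(\zeta)+C_1\theta^2d\,\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:epoch}]
Work in the coordinates $z$, in which $\zeta\sim\pi$ is isotropic. Let $U=V-\min V$. Let $Q$ be the function of Lemma \ref{lem:gain} for $H=H_t$, and let $\hat Q$ be the maximum in \eqref{eq:V}. By Lemmas \ref{lem:ray}, \ref{lem:grad}(i) and \ref{lem:lc}(ii), at every point of $\X$,
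\[
|\hat Q(z)-Q(z)|\le B+3\xi\big(\|z\|+\tfrac1{32}\big)\le3\xi(1+\|z\|)\le6\xi U(z)+27d\xi .
\]
Substituting this into \eqref{eq:V} and using $Q\le H_t$, we obtain
\begin{equation}\label{eq:sand}
\eta Q-12\eta\xi U-54\eta d\xi\ \le\ V_+-V\ \le\ \eta H_t .
\end{equation}
By the left inequality and the Cauchy--Schwarz inequality,
\[
\log\frac{Z(V_+)}{Z(V)}\le54\eta d\xi+\tfrac12\log\E e^{24\eta\xi U(\zeta)}+\tfrac12\log\E e^{-2\eta Q(\zeta)} .
\]
Since $24\eta\xi\le1/2$, Lemma \ref{lem:lc}(iii) bounds the middle term by $24\eta d\xi$. By Lemma \ref{lem:grad}(ii) and (iii), Lemma \ref{lem:gain} applies with $\theta=2\eta$, because $2C_1\eta\sqrt d\,\Gamma\le4C_1/C_0\le1$. By Lemma \ref{lem:ray}, $\min_jH_t(z_j)\ge\mathrm{Cost}_t-10d\xi-t/(2d\xi)$. Together these give
\begin{align*}
\log\frac{Z(V_+)}{Z(V)}+\eta\,\mathrm{Cost}_t-\frac{\eta t}{2d\xi}
&\le\eta\Big(-\frac\Gamma{256}+2C_1\eta d\,\Gamma^2+88d\xi\Big)\\
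&\le\eta\Big(-\frac\Gamma{256}+\frac{(8C_1+88)\Gamma_0}{C_0}\Big)=\frac\eta{256}\Big(\frac{\Gamma_0}2-\Gamma\Big).
\end{align*}
The right side is always at most $1$. Every epoch but the last of a run is ended by the stopping rule, and then the right side is at most $0$ by Lemma \ref{lem:grad}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:cvx}}

\begin{proof}
Work on $\ev'$. Safety follows from Lemma \ref{lem:ray}.

Consider a run with set of time steps $\mathcal T$. Let $F(u)=\sum_{t\in\mathcal T}(\ell_t^\top u+\psi(u))$, and let $V_{\rm end}$ be the function $V_+$ of the last epoch. The run starts with $Z(V)=\vol(\X)$. Summing Proposition \ref{prop:epoch} and using $\xi\ge\sqrt T/d^2$, we get
\[
\log\frac{Z(V_{\rm end})}{\vol(\X)}+\eta\sum_{t\in\mathcal T}\ell_t^\top x_t\le1+\eta d\sqrt T .
\]
By the right inequality in \eqref{eq:sand}, $V_{\rm end}\le\eta F$. On $\X$ we have $F\le F(x^\star)+2\kappa T$. So with $s=1/(2\kappa T)$, convexity gives $F\le F(x^\star)+1$ on $(1-s)x^\star+s\X$. This set has volume $s^d\vol(\X)$. Hence
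\[
\log\frac{Z(V_{\rm end})}{\vol(\X)}\ge-d\iota-\eta(F(x^\star)+1).
\]
Since $\psi(x^\star)=0$ and $1/\eta=C_0^2d^2\xi$, it follows that
\[
\sum_{t\in\mathcal T}\ell_t^\top(x_t-x^\star)\le1+\frac{1+d\iota}\eta+d\sqrt T\le C\big(\iota d\sqrt T+\iota^2\kappa^2d^6(N+1)n\big).
\]

A failed test has $n\le T$, so there are at most $2\iota$ runs. Their sample sizes sum to at most $2\bar n$. Every test has $\varepsilon\tau=(N+1)n/8$, and $N\le Cd^2\iota$. By Lemma \ref{lem:double}, for every $k$,
\[
(N+1)\bar n\le C\big(d^2\iota^2+k+\iota^{2/3}(dW_k)^{2/3}\big).
\]
Summing over the runs and using $R(T)\le\sum_t\ell_t^\top(x_t-x^\star)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

\begin{proof}[Proof of part (a)]
Let $p=d-1$. Take $\X=\{(s,u):s\in[0,1],\ u\in\R^p,\ \|u\|\le1\}$, $x^s=0$ and $b=1$. Write $x_t=(s_t,u_t)$. We give two random instances. In each case, averaging yields a fixed instance with the same guarantee.

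For the $\sqrt T$ term, take $g\equiv0$, no errors, and $f_t(s,u)=\epsilon_tu_1$ with independent uniform signs $\epsilon_t$. Then $R(T)=\sum_t\epsilon_tu_{t,1}+|\sum_t\epsilon_t|$. Its mean is at least $\sqrt{T/3}$ and its second moment is at most $4T$. By the Paley--Zygmund inequality, $R(T)\ge c\sqrt T$ with probability at least $c$.

For the other terms, let $t_0=\min\{T,\max\{k,\lfloor(pW/200)^{2/3}\rfloor\}\}$. We may assume $t_0\ge1$. Draw $a$ uniformly from $\{\pm p^{-1/2}\}^p$, and let $g(s,u)=2s+a^\top u$. For $t\le t_0$, let $f_t(s,u)=-s$ and let the errors be i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma=20\sqrt{t_0}/p$. After time $t_0$, costs and errors are zero.

The action $(1,-a)$ is safe, and every safe action has $1-s\ge(1+a^\top u)/2$. So if all actions are safe,
\[
R(T)\ge\frac{t_0Y}2,\qquad\text{where }Y=1+a^\top\bar u\in[0,2]\text{ and }\bar u=\frac1{t_0}\sum_{t\le t_0}u_t .
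\]

Let $\bar a$ be the posterior mean of $a$ given the algorithm's history up to time $t_0$. Let $\phi_i^\pm$ be the densities of that history given the sign of the coordinate $a_i$. Then
\[
p\,\E\bar a_i^2=\int\frac{(\phi_i^+-\phi_i^-)^2}{2(\phi_i^++\phi_i^-)}\le\int\Big(\sqrt{\phi_i^+}-\sqrt{\phi_i^-}\Big)^2\le\KL(\phi_i^+\|\phi_i^-).
\]
By joint convexity and the chain rule for relative entropy,
\[
\KL(\phi_i^+\|\phi_i^-)\le\frac2{p\sigma^2}\,\E\Big[\sum_{t\le t_0}u_{t,i}^2\,\Big|\,a_i>0\Big]\le\frac4{p\sigma^2}\,\E\sum_{t\le t_0}u_{t,i}^2 .
\]
Summing over $i$ gives $\E\|\bar a\|^2\le4t_0/(p\sigma)^2=1/100$. So $\E Y=1+\E\,\bar a^\top\bar u\ge0.9$. Since $Y\le2$, this implies $\P(Y\ge1/4)\ge0.37$.

It remains to enforce $W_k\le W$. If $t_0\le k$, then $W_k=0$. Otherwise $\E W_0\le\sigma t_0\le W/10$. Draw the errors in advance, and replace them all by zero if $W_k>W$. This changes probabilities by at most $0.1$, and the algorithm is $\delta$-safe on the modified instance. So with probability at least $0.17$, all actions are safe and $R(T)\ge t_0/8$. Finally, $\max\{\sqrt T,t_0\}\ge c\min\{T,\sqrt T+k+(dW)^{2/3}\}$.
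\end{proof}

\begin{proof}[Proof of part (b)]
Let $R_0$ be the claimed bound, and let $\P_0,\P_1$ be the laws under the two instances. Put $s_t=1-2x_t\le1$. On the first instance, $x_t$ is safe exactly when $s_t\ge0$, and $R(T)=\frac12\sum_ts_t$. Consider the event
\[
\mathcal B=\Big\{s_t\ge0\text{ for all }t,\ \text{and }\sum_ts_t<2R_0\Big\}.
\]
On $\mathcal B$, some $s_t$ is smaller than $2R_0/T\le\varepsilon/2\le\varepsilon/(1+\varepsilon)$. That action is unsafe on the second instance. Hence $\P_1(\mathcal B)\le\delta$.

Halt the interaction as soon as the algorithm selects an action that makes $\mathcal B$ impossible, before it receives the measurement. The halted history determines whether $\mathcal B$ occurs. The means of $y_t$ under the two instances differ by $\varepsilon s_t$, and the steps before halting satisfy $\sum_ts_t^2\le\sum_ts_t\le2R_0$. So the relative entropy between the two laws of the halted history is at most
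\[
\frac{\varepsilon^2R_0}{\sigma^2}\le\frac14\log\frac1{4\delta}.
\]
If $\P_0(\mathcal B)\ge1/2$, the data processing inequality would make it at least $\frac12\log\frac1\delta-\log2=\frac12\log\frac1{4\delta}$, a contradiction. So $\P_0(\mathcal B)<1/2$. Outside $\mathcal B$, either some action is unsafe or $R(T)\ge R_0$. Therefore $\P_0(R(T)\ge R_0)\ge1/2-\delta$.

The last claim follows by taking $\varepsilon=\min\{1,(\sigma^2T^{-1}\log\frac1{4\delta})^{1/3}\}$.
\end{proof}

\end{document}
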